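\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bfseries LONG MEMORY IN FRACTIONALLY INTEGRATED COGARCH PROCESSES:\\[2pt]
OBSTRUCTIONS AND A CONSTRUCTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:}
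The FICOGARCH process of Haug, Kl\"uppelberg and Straub was designed for long
memory, but the increments of its driver have summable autocovariances. We ask
what other moving average kernels can achieve in the same volatility equation.
For non-decreasing kernels, a finite fourth moment of the volatility forces
short memory of the squared volatility and of the squared returns. For general
kernels and a finite moment of order greater than four, the autocovariance of
the squared volatility cannot be eventually non-negative without being
integrable. If the driver also has integrable variation, the same holds for the
squared returns at almost every sampling interval. This last obstruction is
sharp. Every FICOGARCH$(1,d,1)$ model with such a moment has an arbitrarily
small perturbation of its kernel for which the driver is H\"older continuous of
every order below one and, at every sampling interval, the autocovariance of the
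squared returns is asymptotic to a positive multiple of $n^{-\kappa}$. The
exponent $\kappa\in(0,1)$ can be prescribed.
\end{quotation}

\section{Introduction}

Sample autocorrelations of absolute and squared financial returns tend to stay
positive over very many lags; cf.\ Ding, Granger and Engle (1993). A common
description is a decay like $n^{-\kappa}$ with $0<\kappa<1$. Such a decay is
hard to obtain when the squared volatility solves a linear equation driven by
squared innovations.

In discrete time this difficulty is well documented. For ARCH$(\infty)$ models
with positive intercept, covariance stationary squares have summable
autocovariances; see Giraitis, Kokoszka and Leipus (2000), Giraitis and
Surgailis (2002) and Zaffaroni (2004). Long memory becomes possible if the
intercept is removed (Giraitis, Surgailis and \v Skarnulis, 2018), or if the
equation is posed for the volatility and the unsquared returns (Giraitis,
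Robinson and Surgailis, 2000). Lee and Kayaki (2026) propose a Markovian GARCH
model with state-dependent decay. They prove its stability and examine its
persistence by simulation.

In continuous time, Comte and Renault (1998) place the memory in the
log-volatility, and Appleby, Daniels and Krol (2012) in a Brownian Volterra
equation for the volatility. Haug, Kl\"uppelberg and Straub (2018) keep the
COGARCH equation of Kl\"uppelberg, Lindner and Maller (2004) and replace its
driver by a moving average of the squared jumps. They prove that the increments
of this driver have autocovariances of order $h^{d-1}$, where $d<0$, which falls
just short of long memory. The purpose of the present paper is to find out
whether a better kernel can close the gap.

\subsection{Review of the FICOGARCH model}

Throughout, $L$ is a two-sided L\'evy process with non-zero L\'evy measure,
$\E L_1=0$, $\E L_1^2=1$ and $\E L_1^4<\infty$. Its increments up to time $t$
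generate $\cF_t$. The subordinator $S=[L,L]^{(d)}$ of its squared jumps has
L\'evy measure $\nu$. We write $\nu_2=\int x^2\nu(\mathrm dx)$ and
$\tilde S_t=S_t-t\,\E S_1$.

For $\alpha_0,\alpha_1,\beta_1,a>0$ and $d\in(-0.5,0)$, the FICOGARCH$(1,d,1)$
equations can be written as
\begin{equation}\label{sde}
\mathrm dG_t=\sigma_t\dd L_t,\qquad
\mathrm d\sigma_t^2=(c-b\sigma_t^2)\dd t+\sigma_t^2\dd Z_t,\qquad
Z_t=\int_\R\big(k(t-u)-k(-u)\big)\dd\tilde S_u,
\end{equation}
with $c=\alpha_0\beta_1$, $b=\beta_1-\alpha_1a^d\,\E S_1$ and $k=k_0$, where
\begin{equation}\label{k0}
k_0(u)=\alpha_1\big(a^d-(a+u_+)^d\big).
\end{equation}
The stationarity condition of Haug et al.\ (2018) is $b>0$. We keep \eqref{sde},
with $b,c>0$, and let $k$ vary.

\subsection{Results and related methods}

Assume that the volatility has a finite moment of order greater than four. We
show that hyperbolic long memory of the squared returns, at all sampling
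intervals simultaneously, is impossible when $Z$ has integrable variation. It is
possible, with any exponent $\kappa\in(0,1)$, for a driver that is H\"older
continuous of every order below one. For the squared volatility itself it is
impossible whatever the regularity of the continuous driver.

For non-decreasing kernels we prove absolute summability under a fourth moment
alone. This is a counterpart of the ARCH$(\infty)$ results above, and its proof
uses the projection criterion of Hannan (1973). For general kernels we compare
the first Poisson chaos of $\sigma^2$ with the higher ones. Moment conditions for
linear recursions with dependent coefficients go back at least to Karlsen (1990).

Our example borrows two known ideas. The square of a process with cyclical long
memory can have long memory at frequency zero (Rosenblatt, 1981; Oppenheim, Ould
Haye and Viano, 2000). Also, slow decay can be produced by superposing short
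memory components (Granger, 1980; Oppenheim and Viano, 2004). With finitely many
cycles, however, the oscillating linear term dominates at most sampling
intervals. We let the frequencies tend to infinity so fast that averaging over
any return interval suppresses the linear term, while the quadratic term survives.

Section~\ref{s2} introduces the class of kernels and states the obstructions.
Section~\ref{s3} presents the example. Section~\ref{s4} collects the moment and
covariance estimates behind both, and Section~\ref{s5} concludes. The proofs are
deferred to the Appendix.

\section{COGARCH processes with a general kernel}\label{s2}

The solution of \eqref{sde} stays positive whether or not the driver comes from
an increasing process. The kernel therefore need not be monotone.

\begin{definition}\label{def}
Let $k:\R\to\R$ be uniformly continuous, zero on $(-\infty,0]$ and positive
somewhere. Put $f_s=k-k(\cdot-s)$. We call $k$ \emph{admissible} if
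$f_s\in L^2(\R)$ for all $s$, $\|f_s\|_2\to0$ as $s\to0$, and $Z$ in \eqref{sde}
has a continuous version. For $b,c>0$ the \emph{squared volatility with kernel
$k$} is
\begin{equation}\label{vol}
\sigma_t^2=c\int_0^\infty\cE_{t,s}\dd s,\qquad
\cE_{t,s}=\exp(-bs+Z_t-Z_{t-s}).
\end{equation}
\end{definition}

Under any of the moment assumptions below, \eqref{vol} is finite, continuous,
adapted and strictly stationary. It solves \eqref{sde} in the Riemann--Stieltjes
sense if $Z$ has finite variation or is H\"older continuous of order greater
than $1/2$. For $k=k_0$ it is the stationary FICOGARCH squared volatility.

For a sampling interval $\Delta>0$ let $r_n=G_{(n+1)\Delta}-G_{n\Delta}$.
Kunita's inequality (Applebaum, 2009, Theorem~4.4.23) bounds $\E(G_{t+s}-G_t)^4$
by a constant multiple of $(s+s^2)\E\sigma_0^4$. So if $\E\sigma_0^4<\infty$ we
can define
\[
C(h)=\cov(\sigma_0^2,\sigma_h^2),\qquad \gamma_\Delta(n)=\cov(r_0^2,r_n^2),
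\]
and $\gamma_\Delta(n)$ is continuous in $\Delta$.

\subsection{Fractional subordinators}

The drivers obtained by centring a fractional subordinator have non-decreasing
kernels. None of them gives long memory, even on the boundary of the fourth
moment region.

\begin{theorem}\label{mono}
Let $k$ be admissible and non-decreasing, and assume $\E\sigma_0^4<\infty$. Then
$C$ is non-negative and integrable, and $\sum_n|\gamma_\Delta(n)|<\infty$ for
every $\Delta>0$.
\end{theorem}

\begin{remark}\rm
Since $S$ is centred in \eqref{sde}, the Mandelbrot--van Ness kernel $u_+^d$
with $0<d<0.5$ is admissible; cf.\ Marquardt (2006). But it is non-decreasing and
unbounded, so by Lemma~\ref{Lmono} the volatility has no finite moment of
positive order.
\end{remark}

\subsection{General kernels}

Without monotonicity the autocovariances may oscillate. We say that an
autocovariance function has \emph{positive long memory} if its negative part is
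integrable and its positive part is not. For sequences, read summable for
integrable. This covers every eventually non-negative, non-integrable
autocovariance, in particular every decay $Ah^{-\kappa}$ with $A>0$ and
$0<\kappa\le1$. We say that $Z$ has \emph{integrable variation} if its total
variation on $[0,1]$ has finite mean.

\begin{theorem}\label{general}
Let $k$ be admissible, and assume $\E\sigma_0^{2p}<\infty$ for some $p>2$.
\begin{enumerate}
\item[(i)] The function $C$ does not have positive long memory.
\item[(ii)] If $Z$ has integrable variation, then the set of $\Delta>0$ for which
$\gamma_\Delta$ has positive long memory has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\section{An example with long memory}\label{s3}

Theorem~\ref{general}(ii) leaves two possibilities: a rougher driver, or an
exceptional set of sampling intervals. Both occur. Fix $\kappa\in(0,1)$ and
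$A>0$, and define $v>0$ by $2^{1-\kappa}\Gamma(\kappa)\nu_2^2v^2=A$. We add to
$k_0$ a sum of damped oscillations,
\begin{equation}\label{chi}
\chi(u)=\sum_{j\ge J}c_je^{-\lambda_ju}\sin(\omega_ju)\,\mathbf 1_{\{u\ge0\}},
\qquad \lambda_j=e^{-\sqrt j},\quad v_j=vj^{-1/4}\lambda_j^{\kappa/2},\quad
c_j=2\sqrt{v_j\lambda_j}.
\end{equation}
The $j$th term is bounded by $c_j$ and has $L^2$ norm at most $\sqrt{2v_j}$.
Hence $\|\chi\|_\infty+\|\chi\|_2\to0$ as $J\to\infty$.

\begin{theorem}\label{example}
Assume that the FICOGARCH$(1,d,1)$ volatility, with kernel $k_0$ and $b,c>0$,
satisfies $\E\sigma_0^{2p}<\infty$ for some $p>2$. Let $2<q<p$. For either choice
of frequencies below and all sufficiently large $J$, the kernel $k=k_0+\chi$ is
admissible. The model with this kernel and the same $L,b,c$ satisfies
$\E\sigma_0^{2q}<\infty$ and has the following properties.
\begin{enumerate}
\item[(a)] If $\omega_j=j\lambda_j^{-\kappa/4}$, then $Z$ is locally H\"older
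continuous of every order below one, and for every $\Delta>0$
\begin{equation}\label{LM}
\gamma_\Delta(n)\sim A\,(\E r_0^2)^2\,(n\Delta)^{-\kappa},\qquad n\to\infty.
\end{equation}
\item[(b)] If $\omega_j=2\pi j/\Delta_0$ for a given $\Delta_0>0$, then $Z$ has
integrable variation, and \eqref{LM} holds for $\Delta=\Delta_0,2\Delta_0,\dots$
\end{enumerate}
\end{theorem}

Thus in Theorem~\ref{general}(ii) integrable variation cannot be replaced by
H\"older continuity of all orders below one, and the null set cannot be removed.
The proof also shows that $C$ is not absolutely integrable in these examples, so
the word ``positive'' is needed in Theorem~\ref{general}(i).

\begin{remark}\rm
Let $L$ be compound Poisson with rate one and standard normal jumps, and let
$a=1$. By Lemma~\ref{Lmono} the moment assumption holds if $2p\alpha_1<1$ and
$(1-2p\alpha_1)^{-1/2}-1<p\beta_1$. Both exchange rate fits in Haug et al.\
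(2018), $(\alpha_1,\beta_1)=(0.0274,0.1099)$ and $(0.0390,0.1460)$, satisfy this
with $p=3$.
\end{remark}

\section{Second order structure of the volatility}\label{s4}

From now on $c=1$, which only changes the scale. The letters $K$ and
$\varepsilon$ denote positive constants that may change from line to line. We use
$\|\cdot\|_q$ for the norms of both $L^q(\R)$ and $L^q(\Omega)$, and
$\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for those of
$L^2(\nu(\mathrm dx)\otimes\mathrm du)$. The shift $\tau_h$ replaces $u$ by $u+h$.

\subsection{Exponential moments}

For $g\in L^2(\R)$ put $W(g)=\int g(-u)\dd\tilde S_u$, so that
$\cE_{h,s}=\exp(-bs+W(\tau_hf_s))$. Let
\[
\phi(y)=e^y-1-y,\qquad \psi(y)=\int\phi(xy)\,\nu(\mathrm dx),\qquad
\Phi(g)=\int_\R\psi(g(u))\dd u .
\]
The variable $W(g)$ is centred and infinitely divisible. Its L\'evy measure is
the image of $\nu\otimes\mathrm du$ under $(x,u)\mapsto xg(u)$ (Rajput and
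Rosi\'nski, 1989). Therefore $\E e^{W(g)}=e^{\Phi(g)}$, possibly with both sides
infinite. Since $\phi(y+z)-\phi(y)-\phi(z)=(e^y-1)(e^z-1)$,
\begin{equation}\label{expcov}
\E e^{W(g_1)+W(g_2)}=\E e^{W(g_1)}\,\E e^{W(g_2)}
\exp\langle e^{xg_1}-1,e^{xg_2}-1\rangle
\end{equation}
whenever $\Phi(2g_1)$ and $\Phi(2g_2)$ are finite. We write
\[
m(s)=\E\cE_{0,s},\quad m_2(s)=\|\cE_{0,s}\|_2,\quad
\xi_s(x,u)=e^{xf_s(u)}-1,\quad \eta_s(x,u)=\phi(xf_s(u)).
\]
Then $\xi_s=xf_s+\eta_s$, $\eta_s\ge0$ and $m_2(s)=m(s)e^{\|\xi_s\|^2/2}$.

\begin{lemma}\label{Lmono}
Let $k$ be admissible and non-decreasing, with limit $k_\infty$. If
$\E\sigma_0^{2p}<\infty$ for some $p>0$, then $k_\infty<\infty$ and
$\psi(pk_\infty)\le pb$. If $k_\infty<\infty$, then
$\E\cE_{0,s}^q\le\exp\{s(\psi(qk_\infty)-qb)\}$ for all $q,s>0$.
\end{lemma}

\begin{lemma}\label{Lgen}
Under the assumptions of Theorem~\ref{general}, for all $s\ge0$,
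\[
\|f_s\|_2^2+\|\eta_s\|^2\le K(1+s),\qquad
\int\Big(\int_\R\eta_s\dd u\Big)^2\nu(\mathrm dx)\le K(1+s)^2,\qquad
m_2(s)\le Ke^{-\varepsilon s}.
\]
\end{lemma}

\subsection{Properties of the autocovariance function}

In the setting of each of our theorems, $\E\sigma_0^4$ and $m_2(s)$ are finite,
and \eqref{expcov} gives
\begin{equation}\label{C}
C(h)=\int_0^\infty\!\!\int_0^\infty m(s)m(t)\big(e^{D_{s,t}(h)}-1\big)\dd s\dd t,
\qquad D_{s,t}(h)=\langle\xi_s,\tau_h\xi_t\rangle .
\end{equation}
As $2|D_{s,t}|\le\|\xi_s\|^2+\|\xi_t\|^2$, we have
\begin{equation}\label{dom}
m(s)m(t)e^{|D_{s,t}(h)|}\le m_2(s)m_2(t).
\end{equation}

To pass to returns, write
\begin{equation}\label{mart}
r_n^2=I_n+M_n,\qquad I_n=\int_{n\Delta}^{(n+1)\Delta}\sigma_t^2\dd t .
\end{equation}
By the It\^o isometry $\E(M_n\mid\cF_{n\Delta})=0$, so the $M_n$ are square
integrable martingale differences. Moreover
$\cov(I_0,I_n)=\Lambda_\Delta C(n\Delta)$, where
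$\Lambda_\Delta g(h)=\int_0^\Delta\int_0^\Delta g(h+t-t')\dd t\dd t'$.

Let $P_j=\E(\,\cdot\mid\cF_{(j+1)\Delta})-\E(\,\cdot\mid\cF_{j\Delta})$. For
$h\ge\Delta$, splitting the noise into $(-\infty,0]$, $(0,\Delta]$ and
$(\Delta,h]$ gives
\begin{equation}\label{split}
\cE_{h,s}=m(s)Y_1Y_2Y_3,\qquad P_0\cE_{h,s}=m(s)Y_1(Y_2-1),
\end{equation}
with independent factors of mean one. By \eqref{expcov}, $\log\E Y_i^2$ is the
integral of $\xi_s^2$ over all $x$ and over $u$ in $[h,\infty)$, $[h-\Delta,h)$
and $[0,h-\Delta)$, respectively.

Finally, put $\rho[\xi](h)=\langle\xi,\tau_h\xi\rangle$, and use the same
notation in $L^2(\R)$ and in tensor powers. For real positive definite functions
or sequences write $Q_1\preceq Q_2$ if $Q_2-Q_1$ is positive definite. The
parallelogram law gives $\rho[\xi+\xi']\preceq2\rho[\xi]+2\rho[\xi']$. For
continuous real positive definite functions set
\[
w_T(h)=(1-|h|/T)_+,\qquad [Q_1,Q_2]_T=\int_\R w_TQ_1Q_2\dd h .
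\]
The integrand is positive definite, so the integral is non-negative. Hence
$[\cdot,\cdot]_T$ is increasing in each argument with respect to $\preceq$. The
same applies to the analogous sums over a lattice.

\begin{proposition}\label{key}
Under the assumptions of Theorem~\ref{general}, let
$f_*=\int_0^\infty m(s)f_s\dd s$ and $\rho=\rho[f_*]$.
\begin{enumerate}
\item[(i)] The Fourier transforms satisfy
$H(\omega)\hat f_s(\omega)=(1-e^{-\ii\omega s})\hat f_*(\omega)$, for a function
$H$ with $K^{-1}\min(1,|\omega|)\le|H(\omega)|\le K\min(1,|\omega|)$.
\item[(ii)] $\nu_2\rho\preceq2C+Q$ for an integrable continuous positive definite
function $Q$.
\item[(iii)] $\int w_TC\dd h\le K+K[\rho,\rho]_T$ for all $T\ge1$.
\end{enumerate}
\end{proposition}

By (iii), growth of $T^{-1}\var\int_0^T\sigma_t^2\dd t=\int w_TC\dd h$ can only
come from the square of $\rho$. By (ii), $\rho$ itself is already present in $C$.
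These two facts lead to Theorem~\ref{general}.

\section{Conclusion and outlook}\label{s5}

Under a fourth moment assumption, no admissible fractional subordinator turns
FICOGARCH into a long memory model. Small oscillating changes of the kernel do so
for the squared returns, when a slightly higher moment is finite. The equation,
its positive intercept and its single source of randomness are all retained. For
positive long memory at all sampling intervals, such a model must give up
integrable variation of the driver.

We have not decided whether Theorem~\ref{general} remains true for $p=2$, or
whether almost surely finite variation suffices in its part (ii). The relation
\eqref{LM} is asymptotic, and we make no claim about its accuracy at the lags
available in data.

\appendix
\section{Appendix}

The proofs of Section~\ref{s4} come last and do not use the three theorems.

\subsection*{Proofs of Section~\ref{s2}}

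\begin{proof}[Proof of Theorem~\ref{mono}]
Lemma~\ref{Lmono} gives $k_\infty<\infty$, $\psi(2k_\infty)\le2b$ and $m_2\le1$.
Since $\xi_s\ge0$, \eqref{C} shows $C\ge0$. We claim that
\begin{equation}\label{hannan}
\int_0^\infty\|P_0\sigma_h^2\|_2\dd h<\infty .
\end{equation}
The integrand is bounded, so let $h\ge\Delta$ and use \eqref{split}. We have
$f_s=k$ on $[0,s]$, and $k$ is eventually bounded away from zero. Therefore
$\|Y_3\|_2\ge K^{-1}e^{\varepsilon\min(s,h)}$. By convexity
$\xi_s\le f_s(u)(e^{xk_\infty}-1)/k_\infty$, and
$\int(e^{xk_\infty}-1)^2\nu(\mathrm dx)\le\psi(2k_\infty)$. Using monotonicity of
$k$ we get
\[
\log\E Y_2^2\le K\int_{h-\Delta}^hf_s(u)^2\dd u\le Kf_{s+\Delta}(h)^2 .
\]
Also $\|Y_2-1\|_2^2=\E Y_2^2-1\le\E Y_2^2\,\log\E Y_2^2$. For $s\le h$ it follows that
\[
\|P_0\cE_{h,s}\|_2\le K\frac{m_2(s)}{\|Y_3\|_2}f_{s+\Delta}(h)
\le Ke^{-\varepsilon s}f_{s+\Delta}(h).
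\]
For $s>h$ the factor $Y_3$ does not depend on $s$. Thus
$\int_h^\infty\cE_{h,s}\dd s=Y_3Y$ with $Y$ measurable for $\cF_\Delta$, and
\[
\|P_0(Y_3Y)\|_2\le\|Y\|_2=\|Y_3Y\|_2/\|Y_3\|_2\le K\|\sigma_0^2\|_2\,e^{-\varepsilon h}.
\]
As $\int f_{s+\Delta}(h)\dd h=(s+\Delta)k_\infty$, these two bounds prove
\eqref{hannan}.

Now $P_0r_n^2=P_0I_n$ for $n\ge1$, and both vanish for $n<0$. So
$\sum_n\|P_0r_n^2\|_2<\infty$. Since $\bigcap_t\cF_t$ is trivial,
$\gamma_\Delta(n)=\sum_j\E(P_jr_0^2\,P_jr_n^2)$, and stationarity gives
\[
\sum_n|\gamma_\Delta(n)|\le\Big(\sum_n\|P_0r_n^2\|_2\Big)^2<\infty .
\]
The same argument applies to $(I_n)$, and $\sum_n\cov(I_0,I_n)=\Delta\int_\R C\dd h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
(i) Suppose that the negative part of $C$ is integrable, and put
$V(T)=\int w_T|C|\dd h$. Proposition~\ref{key}(iii) and (ii) give, for $T\ge1$,
\[
V(T)\le K+K[\rho,\rho]_T\le K+K\int w_T|\rho|\,|C|\dd h .
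\]
Since $f_*\in L^2$, we have $\rho(h)\to0$ as $|h|\to\infty$. So $K|\rho|\le1/2$
outside a compact set, and $V(T)\le K'+V(T)/2$ with $K'$ independent of $T$.
Letting $T\to\infty$ shows that $C$ is absolutely integrable.

(ii) \emph{Step 1: a spectral bound.} Let $g_N=Nf_{1/N}$. Integrable variation
and stationary increments give $\sup_N\E|W(g_N)|<\infty$. The difference $X_N$ of
two independent copies of $W(g_N)$ has characteristic function $e^{-\Psi_N}$, where
\[
\Psi_N(t)=2\iint\big(1-\cos(txg_N(u))\big)\,\nu(\mathrm dx)\dd u .
\]
As $1-e^{-\Psi_N(t)}\le t\,\E|X_N|$, there is $t_0>0$, independent of $N$, such
that $e^{-\Psi_N}\ge1/2$ on $[0,t_0]$. Hence
\[
\int_0^{t_0}\frac{\Psi_N(t)}{t^2}\dd t
\le2\int_0^\infty\frac{1-e^{-\Psi_N(t)}}{t^2}\dd t=\pi\E|X_N|\le K .
\]
Since $\int_0^{t_0}(1-\cos ty)t^{-2}\dd t\ge\varepsilon\min(y^2,|y|)$ and
$\nu\ne0$, we obtain $\int\min(g_N^2,|g_N|)\dd u\le K$. Thus $g_N$ is the sum of
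a sequence bounded in $L^1$ and a sequence bounded in $L^2$. For a suitable $K$,
the functions $(|\hat g_N|-K)_+$ are therefore bounded in $L^2$.

By Proposition~\ref{key}(i), $|\hat g_N|\to|\omega\hat f_*/H|$ almost everywhere,
and $|\omega/H|^2\ge\varepsilon(1+\omega^2)$. Let $F=|\hat f_*|^2/(2\pi)$ be the
spectral density of $\rho$. Fatou's lemma yields
\begin{equation}\label{spec}
(1+\omega^2)F(\omega)\le K+F_1(\omega)
\end{equation}
with $F_1$ non-negative, even and integrable. Put $F_0=F/(1+\omega^2)$, and let
$\rho_0,\rho_1$ be the covariance functions with spectral densities $F_0,F_1$.
Then $\rho_1$ vanishes at infinity.

The transform $\hat w_T$ is non-negative and even, with integral $2\pi$. Symmetry
in $\omega,\omega'$, the inequality $y+1/y\ge2$ and \eqref{spec} give
\begin{align}
[\rho,\rho]_T&=\iint\hat w_T(\omega-\omega')F(\omega)F(\omega')\dd\omega\dd\omega'\notag\\
&\le\iint\hat w_T(\omega-\omega')(1+\omega^2)F(\omega)F_0(\omega')\dd\omega\dd\omega'
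\le K+[\rho_1,\rho_0]_T .\label{interp}
\end{align}

\emph{Step 2: averaging over sampling intervals.} The set in (ii) is measurable,
because each $\gamma_\Delta(n)$ is continuous in $\Delta$. Suppose it has
positive measure. Then it has a subset $B$ of positive measure, bounded away from
$0$ and $\infty$, on which $\sum_n\gamma_\Delta(n)^-$ is bounded. All constants
below are uniform in $\Delta\in B$ and $T\ge1$. In particular $\gamma_\Delta(0)$
and $\E M_0^2$ are bounded.

The operator $\Lambda_\Delta$ multiplies spectral measures by
$2(1-\cos\omega\Delta)/\omega^2$. The integral of this factor over $\Delta\in B$
is continuous and positive in $\omega$. By the Riemann--Lebesgue lemma it is
asymptotic to $2|B|/\omega^2$, so it is at least $\varepsilon/(1+\omega^2)$. Thus
$\rho_0\preceq K\int_B\Lambda_\Delta\rho\dd\Delta$, and Proposition~\ref{key}(ii)
gives
\begin{equation}\label{avg}
[\rho_1,\rho_0]_T\le K+K\sup_{\Delta\in B}[\rho_1,\Lambda_\Delta C]_T .
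\end{equation}

\emph{Step 3: comparison with returns.} A continuous, compactly supported
positive definite function $g$ satisfies $\int g\le\Delta\sum_ng(n\Delta)$.
Indeed, its periodisation has non-negative Fourier coefficients, so its value at
zero is at least its mean. We apply this to $g=w_T\rho_1\Lambda_\Delta C$. By
\eqref{mart}, as sequences in $n$,
\[
\cov(I_0,I_n)\preceq2\gamma_\Delta(n)+2\E M_0^2\,\mathbf 1_{\{n=0\}},\qquad
\gamma_\Delta(n)\preceq2\cov(I_0,I_n)+2\E M_0^2\,\mathbf 1_{\{n=0\}} .
\]
The first relation gives
\begin{equation}\label{up}
[\rho_1,\Lambda_\Delta C]_T\le K+K\sum_nw_T(n\Delta)\,|\rho_1(n\Delta)|\,|\gamma_\Delta(n)| .
\end{equation}
To use the second, expand the variance to see that
\[
\sum_nw_T(n\Delta)\cov(I_0,I_n)
=\frac1T\int_0^\Delta\var\Big(\sum_{n:\,y\le n\Delta<y+T}I_n\Big)\dd y .
\]
The inner sum differs from $\int_y^{y+T}\sigma_t^2\dd t$ by two integrals over
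intervals of length at most $\Delta$. Consequently
\begin{equation}\label{down}
\sum_nw_T(n\Delta)\gamma_\Delta(n)\le K+K\int w_TC\dd h .
\end{equation}

Now let $V(T)=\sup_{\Delta\in B}\sum_nw_T(n\Delta)|\gamma_\Delta(n)|$, which is
finite. Combine the bound on the negative parts with \eqref{down},
Proposition~\ref{key}(iii), \eqref{interp}, \eqref{avg} and \eqref{up}. This gives
\[
V(T)\le K+K\sup_{\Delta\in B}\sum_nw_T(n\Delta)|\rho_1(n\Delta)||\gamma_\Delta(n)|
\le K'+V(T)/2,
\]
since $\rho_1$ vanishes at infinity. So $\gamma_\Delta$ is absolutely summable
for $\Delta\in B$, a contradiction.
\end{proof}

\subsection*{Proofs of Section~\ref{s3}}

\begin{proof}[Proof of Theorem~\ref{example}]
Put $z_j=-\lambda_j+\ii\omega_j$ and $k_\infty=\alpha_1a^d$. Split
$f_s=f_s^0+f_s^\chi$ according to $k=k_0+\chi$. All sums over $j,l$ start at $J$.

\emph{Step 1: moments and paths.} By Lemma~\ref{Lmono}, $\psi(pk_\infty)\le pb$.
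Choose $q'\in(q,p)$ and $q''$ with $1/q=1/q'+1/q''$. Strict convexity gives
$\varepsilon_0:=b-\psi(q'k_\infty)/q'>0$. Take $J$ so large that
\[
2q''\|\chi\|_\infty<pk_\infty,\qquad 2k_\infty+4\|\chi\|_\infty<pk_\infty,\qquad
2\lambda_J<\varepsilon_0 .
\]
The first condition gives $\Phi(q''f_s^\chi)\le K\|\chi\|_2^2$. H\"older's
inequality and Lemma~\ref{Lmono} then yield
$\|\cE_{0,s}\|_q\le Ke^{-\varepsilon_0s}$. Hence $\E\sigma_0^{2q}<\infty$ and
$m(s)\le m_2(s)\le Ke^{-\varepsilon_0s}$. The second condition gives
$2\sup_s\|f_s\|_\infty<pk_\infty$, so that for all $s$ and $u$
\begin{equation}\label{point}
\int\xi_s^2\dd\nu+\int x\eta_s\dd\nu\le Kf_s(u)^2,\qquad
\int\eta_s^2\dd\nu\le Kf_s(u)^4 .
\end{equation}
Note also that $\|f_s^0\|_1=k_\infty s$ and $\|f_s\|_2^2\le K(1+s)$.

As $\sum c_j|z_j|<\infty$, the kernel is Lipschitz. Since $k_0'\in L^2$,
\[
\|f_s\|_2\le Ks+K\sum_j\sqrt{v_j}\min(1,|z_j|s)\le Ks^\alpha,\qquad 0\le s\le1,
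\]
for each $\alpha\in(0,1)$ in case (a), and for $\alpha=1$ in case (b). For
$N\ge2$ the $N$th cumulant of $Z_s$ is
$\int x^N\dd\nu\int f_s^N\dd u=O(s^{\alpha N})$. So $\E Z_s^{2N}=O(s^{2\alpha N})$
for every $N$. Kolmogorov's criterion gives the H\"older continuity, and $k$ is
admissible. In case (b), $\E|Z_s|\le Ks$, and monotone convergence along dyadic
partitions shows that $Z$ has integrable variation.

\emph{Step 2: elementary estimates.} Write $O^*(h^{-\beta})$ for a quantity that
is $O(h^{-\beta'})$ for every $\beta'<\beta$. From
$e^{-y}\le Ky^{-\beta'}$ we get, for $\beta>0$,
\begin{equation}\label{S1}
\sum_j\lambda_j^\beta e^{-\lambda_jh}=O^*(h^{-\beta}),\qquad h\to\infty .
\end{equation}
Next, $j^{-1/2}\lambda_j^\kappa$ is asymptotic to the integral of
$2\lambda^{\kappa-1}$ over either of $[\lambda_{j+1},\lambda_j]$ and
$[\lambda_j,\lambda_{j-1}]$. Any fixed number of terms in the following sum is
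exponentially small. Comparison with
$\int_0^\infty\lambda^{\kappa-1}e^{-2\lambda h}\dd\lambda$ therefore gives
\begin{equation}\label{S2}
\nu_2^2\sum_jv_j^2e^{-2\lambda_jh}\sim2\nu_2^2v^2\Gamma(\kappa)(2h)^{-\kappa}=Ah^{-\kappa}.
\end{equation}
In particular, $\sum_j\delta_jv_j^2e^{-\lambda_jh}=o(h^{-\kappa})$ whenever
$\delta_j\to0$.

Fix $\Delta$ as allowed in (a) or (b), and let
$\Theta(z)=\int_0^\Delta e^{zt}\dd t$. Then $\Lambda_\Delta$ multiplies
$h\mapsto e^{zh}$ by $\Theta(z)\Theta(-z)=e^{-z\Delta}\Theta(z)^2$. We claim that,
as $j\to\infty$,
\begin{equation}\label{W}
|\Theta(z_j)|^2=o(v_j),\qquad
\sum_{l\ne j}|\Theta(z_j+\bar z_l)|^2+\sum_l|\Theta(z_j+z_l)|^2\to0 .
\end{equation}
In case (a), use $|\Theta(z)|\le2/|\operatorname{Im}z|$ for
$\operatorname{Re}z\le0$, together with $v_j\omega_j^2=vj^{7/4}$ and
$|\omega_j-\omega_l|\ge|j-l|\lambda_j^{-\kappa/4}$. In case (b) all arguments
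satisfy $\Delta\operatorname{Im}z\in2\pi\mathbb Z$, so
$|\Theta(z)|\le\Delta|\operatorname{Re}z|/|\operatorname{Im}z|$. Thus
$|\Theta(z_j)|\le K\lambda_j$, and the summands in \eqref{W} are at most
$K(\lambda_j+\lambda_l)^2/(1+|j-l|)^2$. This proves \eqref{W} in both cases.

\emph{Step 3: expansion of $D_{s,t}$.} Let $n\to\infty$ and $\ell=(\log n)^2$.
The error terms in $n$ in this step are uniform for $s,t\in[0,\ell]$ and
$|h-n\Delta|\le\Delta$. We have $c_j\le K\lambda_j^{1/2+\kappa/4}$, and
$0\le f_t^0(u)\le Kt/u$ for $u\ge2t$. So \eqref{S1} gives
\begin{equation}\label{ftail}
f_t(u)=O^*(u^{-1/2-\kappa/4}),\qquad u\ge n\Delta/2 .
\end{equation}
Together with \eqref{point} this implies
\begin{equation}\label{tails}
\|\xi_t\mathbf 1_{\{u\ge n\Delta/2\}}\|=O^*(n^{-\kappa/4}),\qquad
\|\eta_t\mathbf 1_{\{u\ge n\Delta/2\}}\|=O^*(n^{-(1+\kappa)/2}).
\end{equation}

Put $\zeta_s(u)=\int x\xi_s\dd\nu$. By \eqref{point},
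$\|\zeta_s-\nu_2f_s^\chi\|_1\le K(1+s)$. As $\xi_s$ vanishes for $u\le0$,
\[
D_{s,t}(h)=\int_0^\infty\zeta_s(u)f_t^\chi(u+h)\dd u
+\int_0^\infty\zeta_s(u)f_t^0(u+h)\dd u+\langle\xi_s,\tau_h\eta_t\rangle .
\]
The third term is $O^*(n^{-(1+\kappa)/2})$ by \eqref{tails} and the
Cauchy--Schwarz inequality. Since $\sum c_j/|z_j|<\infty$, the primitive of
$\zeta_s$ is bounded by $K(1+s)$. The function $f_t^0(\cdot+h)$ decreases to zero
on $[0,\infty)$. Integration by parts thus bounds the second term by
$K(1+s)f_t^0(h)=O^*(n^{-1})$. As \eqref{chi} converges in $L^2$, the first term is
\[
U_{s,t}(h)=\sum_j\operatorname{Im}(B_je^{z_jh}),\qquad
B_j=B_j(s,t)=c_j(1-e^{-z_jt})\int_0^\infty\zeta_s(u)e^{z_ju}\dd u .
\]
The frequencies are uniformly separated and $\sum c_l<\infty$, so
\[
\int_0^\infty\chi(u)e^{z_ju}\dd u
=\sum_l\frac{c_l}{2\ii}\Big(\frac1{z_j+\bar z_l}-\frac1{z_j+z_l}\Big)
=\frac{\ii c_j}{4\lambda_j}+O(1).
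\]
Since $c_j^2=4\lambda_jv_j$ and $c_j=o(v_j)$, we obtain, uniformly in $j$ and in
all $s,t\ge0$,
\begin{equation}\label{B}
B_j=(1-e^{-z_jt})\big\{\ii\nu_2v_j(1-e^{z_js})+O((1+s)c_j)\big\},\qquad
|B_j|\le Kv_j(1+s)e^{\lambda_jt}.
\end{equation}
In particular $U_{s,t}(h)=O^*(n^{-\kappa/2})$ by \eqref{S1}. Both $(1+\kappa)/2$
and $3\kappa/2$ exceed $\kappa$, so
\begin{equation}\label{taylor}
e^{D_{s,t}(h)}-1=U_{s,t}(h)+\tfrac12U_{s,t}(h)^2+o(n^{-\kappa}).
\end{equation}

\emph{Step 4: integrated volatility.} By \eqref{dom}, the region
$\max(s,t)>\ell$ contributes $O(n^{-1})$ to \eqref{C}. On $[0,\ell]^2$ we insert
\eqref{taylor} and apply $\Lambda_\Delta$. Since $2\lambda_J<\varepsilon_0$, the
function $(1+s)^2e^{2\lambda_Jt}m(s)m(t)$ is integrable on $[0,\infty)^2$. By
\eqref{B} and \eqref{W}, the linear term therefore contributes at most
\[
K\sum_jv_j|\Theta(z_j)|^2e^{-\lambda_jn\Delta}=o(n^{-\kappa})
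\]
in absolute value. For the quadratic term we use
\[
\tfrac12U_{s,t}(h)^2=\tfrac14\sum_{j,l}\operatorname{Re}
\big(B_j\bar B_le^{(z_j+\bar z_l)h}-B_jB_le^{(z_j+z_l)h}\big).
\]
Its non-oscillating part is $\frac14\sum_j|B_j|^2e^{-2\lambda_jh}$. In all other
terms apply $\Lambda_\Delta$, and then the inequality
$2|B_jB_l|e^{-(\lambda_j+\lambda_l)h}\le|B_j|^2e^{-2\lambda_jh}+|B_l|^2e^{-2\lambda_lh}$.
By symmetry in $j,l$ and \eqref{W}, their total contribution is bounded by
$\sum_j\delta_jv_j^2e^{-2\lambda_jn\Delta}$ with $\delta_j\to0$. It is thus
$o(n^{-\kappa})$.

In the non-oscillating part, $\Theta(2\lambda_j)\Theta(-2\lambda_j)\to\Delta^2$.
Dominated convergence and the Riemann--Lebesgue lemma give
$\int_0^\infty m(s)|1-e^{\pm z_js}|^2\dd s\to2\int_0^\infty m=2\E\sigma_0^2$. So by
\eqref{B}
\[
v_j^{-2}\int_0^\infty\!\!\int_0^\infty m(s)m(t)|B_j|^2\dd s\dd t
\longrightarrow4\nu_2^2(\E\sigma_0^2)^2,\qquad j\to\infty .
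\]
Restriction to $[0,\ell]^2$ changes the left-hand side by $o(1)$ as $n\to\infty$,
uniformly in $j$. Now \eqref{S2} gives
\begin{equation}\label{I}
\cov(I_0,I_n)\sim A(\Delta\E\sigma_0^2)^2(n\Delta)^{-\kappa}
=A(\E r_0^2)^2(n\Delta)^{-\kappa}.
\end{equation}

\emph{Step 5: feedback from returns.} By \eqref{mart},
$\gamma_\Delta(n)=\cov(I_0,I_n)+\E(M_0\,P_0I_n)$ for $n\ge1$. It remains to show
$\|P_0I_n\|_2=o(n^{-\kappa})$. In
$I_n=\int_{n\Delta}^{(n+1)\Delta}\int_0^\infty\cE_{h,t}\dd t\dd h$, the part
$t>\ell$ has $L^2$ norm $O(n^{-1})$. For $t\le\ell$ use \eqref{split} with $s=t$,
and put $N_{h,t}=\int_0^\Delta f_t(h-u)\dd\tilde S_u$. Then
\[
Y_1(Y_2-1)=N_{h,t}+(Y_1-1)(Y_2-1)+(Y_2-1-N_{h,t}).
\]
By independence, \eqref{point}, \eqref{ftail} and \eqref{tails}, the second term
has $L^2$ norm
\[
O^*(n^{-\kappa/4})\,O^*(n^{-1/2-\kappa/4})=O^*(n^{-(1+\kappa)/2}).
\]
Let $\xi',\eta'$ be the restrictions of $\xi_t,\eta_t$ to $u\in[h-\Delta,h)$.
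Differentiating \eqref{expcov} gives $\E(Y_2N_{h,t})=\langle\xi',xf_t\rangle$, whence
\[
\|Y_2-1-N_{h,t}\|_2^2=\phi(\|\xi'\|^2)+\|\eta'\|^2=O^*(n^{-2-\kappa}).
\]
Finally, $c_j|\Theta(z_j)|\le K\lambda_j^{(1+\kappa)/2}$ by \eqref{W}. Hence
\begin{align*}
\Big\|\int_{n\Delta}^{(n+1)\Delta}N_{h,t}\dd h\Big\|_2
&\le K\sup_{0\le u\le\Delta}\Big|\int_{n\Delta}^{(n+1)\Delta}f_t(h-u)\dd h\Big|\\
&\le K\frac\ell n+K\sum_jc_j|\Theta(z_j)|e^{-\lambda_jn\Delta/2}
=O^*(n^{-(1+\kappa)/2}).
\end{align*}
Integration against $m(t)$ gives
$\|P_0I_n\|_2=O^*(n^{-(1+\kappa)/2})=o(n^{-\kappa})$. With \eqref{I} this proves
\eqref{LM}.
\end{proof}

\subsection*{Proofs of Section~\ref{s4}}

For $s\ge0$ and $\delta>0$, Jensen's inequality applied to
$\int_s^{s+\delta}\cE_{0,t}\dd t$ gives
\begin{equation}\label{jensen}
\sigma_0^2\ge\delta\exp\big(-b(s+\delta)+W(\bar f_{s,\delta})\big),\qquad
\bar f_{s,\delta}=\frac1\delta\int_s^{s+\delta}f_t\dd t .
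\end{equation}

\begin{proof}[Proof of Lemma~\ref{Lmono}]
We have $\bar f_{s,1}=k$ on $[0,s]$ and $\psi\ge0$. So \eqref{jensen} gives
\[
\int_0^s\psi(pk(u))\dd u\le pb(s+1)+\log\E\sigma_0^{2p}.
\]
Divide by $s$ and let $s\to\infty$. Since $\psi$ increases to infinity on
$[0,\infty)$, monotone convergence proves the first assertion. For the second,
$0\le f_s\le k_\infty$ and $\int f_s=sk_\infty$. Convexity gives
$\psi(qf_s)\le\psi(qk_\infty)f_s/k_\infty$, and so $\Phi(qf_s)\le s\psi(qk_\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lgen}]
As $\delta\to\infty$, $\bar f_{0,\delta}\to k$ pointwise. For some $\delta$ the
continuous function $\bar f_{0,\delta}$ is therefore positive on an interval. By
\eqref{jensen}, $\Phi(p\bar f_{0,\delta})<\infty$, so
$\int_1^\infty e^{\theta x}\nu(\mathrm dx)<\infty$ for some $\theta>0$.

As $\delta\to0$, uniform continuity gives $\|\bar f_{0,\delta}\|_\infty\to0$. For
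any $N>0$ we thus have $\Phi(-N\bar f_{0,\delta})<\infty$ for small $\delta$. By
\eqref{jensen}, $\sigma_0^2$ has all negative moments. Fix $q\in(2,p)$. Since
$\cE_{0,s}\le\sigma_0^2/\sigma_{-s}^2$, H\"older's inequality bounds
$\E\cE_{0,s}^q$ uniformly in $s$. That is,
\begin{equation}\label{linear}
\Phi(qf_s)\le qbs+K .
\end{equation}

We next bound $\|f_s\|_2$. We have $\phi(y)\ge y^2/2$ for $y\ge0$, and
$\phi(y)\ge\min(y^2,|y|)/3$ for all $y$. So \eqref{linear} gives
$\|f_s^+\|_2^2\le K(1+s)$, and a decomposition $f_s^-=g_s+\tilde g_s$ with
$\|g_s\|_2^2+\|\tilde g_s\|_1\le K(1+s)$. For $0\le t\le s$,
\[
f_s(u)=f_{2s}(u+t)-f_t(u+t)-f_{s-t}(u-s),
\]
and hence $f_s^-(u)\le f_{2s}^-(u+t)+f_t^+(u+t)+f_{s-t}^+(u-s)$. Average over
$t\in[0,s]$. For $s\ge1$, the inequalities of Minkowski and Young give
\[
\|f_s^-\|_2\le\|g_{2s}\|_2+s^{-1/2}\|\tilde g_{2s}\|_1+K\sqrt s\le K\sqrt s .
\]
Admissibility makes $s\mapsto f_s$ continuous in $L^2$, which covers $s\le1$. Thus
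$\|f_s\|_2^2\le K(1+s)$.

Choose $R$ with $2\nu_2\|f_s\|_2^2/R\le b(1+s)$ for all $s$. The ratio of
$\phi(qy)/q$ to $\phi(2y)/2$ exceeds one for $y\ne0$. It tends to $q/2$ at zero
and to infinity at $+\infty$. So it is at least $1+2\delta$ on $[-R,\infty)$, for
some $\delta>0$. For $y<-R$ we have $\phi(2y)\le2|y|\le2y^2/R$. Hence, for all $y$,
\[
(\tfrac12+\delta)\phi(2y)\le\phi(qy)/q+2\delta y^2/R .
\]
With \eqref{linear} this gives $(\frac12+\delta)\Phi(2f_s)\le(1+\delta)bs+K$. As
$(1+\delta)/(\frac12+\delta)<2$, the function $m_2(s)^2=\exp(\Phi(2f_s)-2bs)$
decays exponentially.

The bound on $\|\eta_s\|$ follows from $\phi(y)^2\le y^2+\phi(2y)$. Finally,
$\phi(y)\le y^2e^{y^+}$ and the Cauchy--Schwarz inequality give
\[
\Big(\int\eta_s\dd u\Big)^2\le\|f_s\|_2^2\int x^4f_s^2e^{2xf_s^+}\dd u .
\]
Where $f_s\le\theta/3$, the last integrand is at most $x^4e^{2\theta x/3}f_s^2$.
Elsewhere it is at most $K(xf_s)^4e^{2xf_s}\le K\phi(qxf_s)$. Its integral against
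$\nu\otimes\mathrm du$ is therefore at most $K(1+s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
All integrals over $s$ and $t$ converge by Lemma~\ref{Lgen}.

(i) The identity $f_s-f_s(\cdot-t)=f_t-f_t(\cdot-s)$ gives
$(1-e^{-\ii\omega t})\hat f_s=(1-e^{-\ii\omega s})\hat f_t$. Integrate against
$m(t)$ and put $H(\omega)=\int_0^\infty m(t)(1-e^{-\ii\omega t})\dd t$. This
function is continuous and has positive real part for $\omega\ne0$. It is
asymptotic to $\ii\omega\int tm(t)\dd t$ at zero, and tends to $\int m$ at
$\pm\infty$. The bounds on $H$ follow.

(ii) Let $\xi_*=\int m(s)\xi_s\dd s$ and $\eta_*=\int m(s)\eta_s\dd s$, so that
$\xi_*=xf_*+\eta_*$. By \eqref{dom} we may expand the exponential in \eqref{C}:
\[
C=\sum_{N\ge1}\frac1{N!}\,\rho\Big[\int m(s)\xi_s^{\otimes N}\dd s\Big].
\]
Hence $\rho[\xi_*]\preceq C$, and $\nu_2\rho=\rho[\xi_*-\eta_*]\preceq2C+Q$ with
$Q=2\rho[\eta_*]$. For $\eta\ge0$ we have $\rho[\eta]\ge0$ and
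\begin{equation}\label{eta}
\int_\R\rho[\eta]\dd h=\int\Big(\int_\R\eta\dd u\Big)^2\nu(\mathrm dx).
\end{equation}
So $Q$ is integrable by Lemma~\ref{Lgen} and Minkowski's inequality.

(iii) Since $\phi(y)\le y^2e^{|y|}$, \eqref{C} and \eqref{dom} give
\begin{equation}\label{two}
C(h)\le\rho[\xi_*](h)+\iint m_2(s)m_2(t)D_{s,t}(h)^2\dd s\dd t .
\end{equation}
For the first term, $\rho[\xi_*]\preceq2\nu_2\rho+Q$. The identity
$\int_0^Tf_s(\cdot-t)\dd t=\int_0^sf_T(\cdot-t)\dd t$ and Lemma~\ref{Lgen} give
\[
\int w_T\rho\dd h=\frac1T\Big\|\int_0^Tf_*(\cdot-t)\dd t\Big\|_2^2
\le\frac{\|f_T\|_2^2}T\Big(\int_0^\infty s\,m(s)\dd s\Big)^2\le K .
\]
Thus $\int w_T\rho[\xi_*]\dd h\le K$.

For the second term, $\int w_T\rho[\xi_s^{\otimes2}-\xi_t^{\otimes2}]\dd h\ge0$
says that
\[
2\int w_TD_{s,t}^2\dd h\le[D_{s,s},D_{s,s}]_T+[D_{t,t},D_{t,t}]_T .
\]
By (i), $|\hat f_s|\le K(1+s)|\hat f_*|$. Therefore
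$D_{s,s}=\rho[xf_s+\eta_s]\preceq K(1+s)^2\rho+2\rho[\eta_s]$. Using
$\rho[\eta_s]\le\|\eta_s\|^2$, \eqref{eta} and Lemma~\ref{Lgen}, we get
\[
[D_{s,s},D_{s,s}]_T\le K(1+s)^4[\rho,\rho]_T+8\int\rho[\eta_s]^2\dd h
\le K(1+s)^4\big(1+[\rho,\rho]_T\big).
\]
Integrate \eqref{two} against $w_T$ and use the exponential decay of $m_2$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Applebaum, D. (2009). \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed.
Cambridge University Press.

Appleby, J.A.D., J.A. Daniels and K. Krol (2012). A Black--Scholes model with
long memory. arXiv:1202.5574.

Comte, F. and E. Renault (1998). Long memory in continuous-time stochastic
volatility models. \emph{Math. Finance} 8, 291--323.

Ding, Z., C.W.J. Granger and R.F. Engle (1993). A long memory property of stock
market returns and a new model. \emph{J. Empirical Finance} 1, 83--106.

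Giraitis, L., P. Kokoszka and R. Leipus (2000). Stationary ARCH models:
dependence structure and central limit theorem. \emph{Econometric Theory} 16, 3--22.

Giraitis, L., P.M. Robinson and D. Surgailis (2000). A model for long memory
conditional heteroscedasticity. \emph{Ann. Appl. Probab.} 10, 1002--1024.

Giraitis, L. and D. Surgailis (2002). ARCH-type bilinear models with double long
memory. \emph{Stochastic Process. Appl.} 100, 275--300.

Giraitis, L., D. Surgailis and A. \v Skarnulis (2018). Stationary integrated
ARCH$(\infty)$ and AR$(\infty)$ processes with finite variance.
\emph{Econometric Theory} 34, 1159--1179.

Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic
models. \emph{J. Econometrics} 14, 227--238.

Hannan, E.J. (1973). Central limit theorems for time series regression.
\emph{Z. Wahrsch. Verw. Gebiete} 26, 157--170.

Haug, S., C. Kl\"uppelberg and G. Straub (2018). Fractionally integrated COGARCH
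processes. \emph{J. Financial Econometrics} 16, 599--628. arXiv:1501.03694.

Karlsen, H.A. (1990). Existence of moments in a stationary stochastic difference
equation. \emph{Adv. Appl. Probab.} 22, 129--146.

Kl\"uppelberg, C., A. Lindner and R. Maller (2004). A continuous-time GARCH
process driven by a L\'evy process: stationarity and second-order behaviour.
\emph{J. Appl. Probab.} 41, 601--622.

Lee, K. and K.T. Kayaki (2026). Long-memory GARCH via a two-dimensional Markov
chain. arXiv:2607.25189.

Marquardt, T. (2006). Fractional L\'evy processes with an application to long
memory moving average processes. \emph{Bernoulli} 12, 1099--1126.

Oppenheim, G., M. Ould Haye and M.-C. Viano (2000). Long memory with seasonal
effects. \emph{Stat. Inference Stoch. Process.} 3, 53--68.

Oppenheim, G. and M.-C. Viano (2004). Aggregation of random parameters
Ornstein--Uhlenbeck or AR processes: some convergence results.
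\emph{J. Time Ser. Anal.} 25, 335--350.

Rajput, B.S. and J. Rosi\'nski (1989). Spectral representations of infinitely
divisible processes. \emph{Probab. Theory Related Fields} 82, 451--487.

Rosenblatt, M. (1981). Limit theorems for Fourier transforms of functionals of
Gaussian sequences. \emph{Z. Wahrsch. Verw. Gebiete} 55, 123--132.

Zaffaroni, P. (2004). Stationarity and memory of ARCH$(\infty)$ models.
\emph{Econometric Theory} 20, 147--160.

\endgroup
\end{document}
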